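# Optimal Stability of Rectified Pooling Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how well conditioned a layer made of a linear map, half-rectification and $\ell_p$ pooling can be when it sends $\mathbb R^N$ to $K>N$ pools. Let $q=\lceil K/(K-N)\rceil$. Max pooling achieves a ratio of $\sqrt q$ between the upper and lower Lipschitz bounds. No map with nonnegative outputs goes below $\sqrt{K/(K-N)}$, or below $\sqrt q$ when $q$ is a prime power. Thus passing from $2N$ to $2N-1$ pools raises the optimum from $\sqrt2$ to $\sqrt3$ for every $N\ge2$, and it stays at $\sqrt3$ down to $3N/2$ pools. The proof is an argument of Tverberg type. We also find the smallest pools that allow inversion for $p<\infty$, and show that average pooling with pools of that size is within a factor 5 of optimal stability.

## 1 Introduction

A pooling layer reduces the number of outputs of a network, and one would like to know how much this costs in information. Bruna, Szlam and LeCun (2014) measured the cost by the Lipschitz bounds of a module consisting of a linear map, an optional half-rectification and $\ell_p$ pooling. They estimated these bounds for given filters. Here we fix only the number of pools, and ask for the best bounds that any choice of filters can give.

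### 1.1 Rectified $\ell_p$ pooling

Write $t_+=\max(t,0)$. A rectified pool with filters $f_1,\dots,f_L$ and thresholds $\alpha_1,\dots,\alpha_L$ outputs
$$\big\|\big((\langle x,f_i\rangle-\alpha_i)_+\big)_{i\le L}\big\|_p .$$
We call this average pooling for $p=1$ and max pooling for $p=\infty$.

For $L=1$ the module is a ReLU layer, which is well understood. Injectivity requires $2N$ units, and $2N$ suffice (Bruna et al., 2014; Puthawala et al., 2022). Gaussian filters need more, numerically about $6.7N$ (Xie, 2026). Xia and Zhou (2025) proved that the ratio of the two Lipschitz bounds of a ReLU layer is at least $\sqrt2$, and that this is sharp. Larger pools make the range $N<K<2N$ accessible. In that range we know of no earlier bound that depends on the redundancy.

### 1.2 Redundancy in phase reconstruction

Without rectification or thresholds, large pools save little. Recovery up to sign from $\ell_2$ pooling takes $2N-O(\log N)$ pools, whatever their size (Wang and Xu, 2019).

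Huang and Xu (2018) add biases to unrectified $\ell_2$ pooling and obtain injectivity with $N+\lceil N/L\rceil$ pools. They show that a proper continuous injection with nonnegative outputs needs $K\ge N+1$. They also state a lower bound of $N+\lfloor N/L\rfloor$ for their model. Its proof makes $\lfloor N/L\rfloor$ pools vanish at one point, which is possible when those pools span independent subspaces. Inequality (6) below is a topological version of that step which needs no independence.

### 1.3 Redundancy vs. stability

The obstruction to stability is that pooled outputs are nonnegative. The images of $x$ and $-x$ make an angle of at most $90^\circ$, and this accounts for the factor $\sqrt2$.

With fewer outputs, larger configurations become unavoidable. If $K<2N$, we will find three inputs with sum zero such that, in every pool, the two largest responses are equal. A nonnegative triple of this kind is at best as spread out as $(1,1,0)$, whose variance is one third of its mean square. This gives $\sqrt3$. Configurations of $q$ points give $\sqrt q$ in the same way.

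### 1.4 Contributions of this work

The main result is a lower bound on the condition number of any nonnegative representation, together with a max pooling layer that attains it. For all $N$ and all integers $q\ge2$, it gives the exact number of pools needed for a condition number of $\sqrt q$. It also gives the exact optimal condition number for every $K\ge5N/4$, and for many smaller $K$.

We then show that the optimum is reached up to a constant factor for every $p$. Finally, we characterize the pool sizes of injective rectified layers by a Kraft inequality. The characterization is exact for $p<\infty$ and within one unit per pool for $p=\infty$.

## 2 Redundancy and Lipschitz Stability of Rectified Pooling Operators

This section states the results. All proofs are in Appendix A.

The operator $R_p:\mathbb R^N\to[0,\infty)^K$ collects the outputs of $K$ rectified pools. Filters may be repeated, and pools may be padded with zero filters. For $K>N$ we write
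$$e=K-N,\qquad q(N,K)=\lceil K/e\rceil\ \ge2 .$$
For a map $\Phi$ on $\mathbb R^N$, let $A$ and $B$ be the best constants in
$$A\|x-x'\|\le\|\Phi(x)-\Phi(x')\|\le B\|x-x'\|,$$
where the norms are Euclidean. The *condition number* is $\kappa(\Phi)=B/A$, taken to be infinite if $A=0$ or $B=\infty$. Let $\kappa^*(N,K)$ be its infimum over all maps $\mathbb R^N\to[0,\infty)^K$.

### 2.1 Nonnegative representations

**Proposition 2.1.** *Let $Q$ be a prime power, and let $1\le m<Q$ be an integer with*
$$mK>(Q-1)(K-N).\tag{1}$$
*Then every map $\Phi:\mathbb R^N\to[0,\infty)^K$ satisfies $\kappa(\Phi)^2\ge Q/m$. In particular, $\kappa(\Phi)=\infty$ if $K\le N$. If $K>N$, then*

1. *$\kappa(\Phi)^2\ge K/(K-N)$;*
2. *$\kappa(\Phi)^2\ge q(N,K)$ whenever $q(N,K)$ is a prime power.*

Nothing is assumed about how $\Phi$ is computed. The bound therefore holds for a network of any depth and any hidden widths that ends with a rectification or an $\ell_p$ pooling. It follows from a coincidence statement.

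**Proposition 2.2.** *Let $Q$ and $m$ be as above, let $\Phi:\mathbb R^N\to\mathbb R^K$ be continuous, and let $R>0$. There are points $x_1,\dots,x_Q$ with*
$$\sum_jx_j=0,\qquad\sum_j\|x_j\|^2=R^2,$$
*such that for every $k$, the maximum of $\Phi_k(x_1),\dots,\Phi_k(x_Q)$ is attained at least $Q-m$ times.*

For $m=1$, condition (1) reads $K\ge(Q-1)e+1$. This is the number of points in the theorem of Tverberg (1966) in $\mathbb R^{e-1}$. Indeed, let $\Phi$ be a linear parametrization of the affine dependencies of $K$ points that affinely span $\mathbb R^{e-1}$. Then the vectors $\max_i\Phi(x_i)-\Phi(x_j)$, with the maximum taken coordinatewise, are the weights of a Tverberg partition.

The proof uses the method of the topological Tverberg theorem (Bárány, Shlosman and Szűcs, 1981; Özaydin, 1987; Volovikov, 1996). Partial coincidences on an orbit, including coincidences of the largest values, have been studied by Cohen and Lusk (1976) and Karasev and Volovikov (2010). What is new here is their use to obtain a sharp metric inequality.

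### 2.2 $\ell_p$ pooling

From now on $K>N$ and $q=q(N,K)$, unless stated otherwise.

#### 2.2.1 $\ell_\infty$ pooling

Split $\{1,\dots,K\}$ into $e$ nonempty groups of size at most $q$. Identify $\mathbb R^N$ isometrically with the space of $z\in\mathbb R^K$ that sum to zero on each group, and set
$$R_\infty(z)_k=\max_{j\text{ in the group of }k}(z_j-z_k)_+ .\tag{2}$$
Each pool has at most $q-1$ nonzero filters. Up to sign, this is the usual normalization of a vector modulo constants in tropical geometry (Develin and Sturmfels, 2004).

**Proposition 2.3.** *The operator (2) has $A\ge1$ and $B\le\sqrt q$.*

Together with Proposition 2.1, this gives the main result.

**Corollary 2.4.** *For all $K>N$,*
$$\frac K{K-N}\ \le\ \kappa^*(N,K)^2\ \le\ \Big\lceil\frac K{K-N}\Big\rceil .$$
*The right inequality is an equality if its right side is a prime power, or if $K-N$ divides $N$. In those cases one layer of rectified max pooling attains the optimum.*

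*For every integer $s\ge2$, the least $K$ for which a condition number of at most $\sqrt s$ is possible is*
$$N+\Big\lceil\frac N{s-1}\Big\rceil .$$

Since $2,3,4,5$ are prime powers, the optimum is a step function of $K/N$ on the whole range $K\ge5N/4$. Within a step, additional pools do not improve stability at all, and neither does additional depth.

#### 2.2.2 $\ell_1$ pooling

The pools in (2) grow linearly with $q$. Average pooling can use much smaller ones.

Take a forest of rooted trees in which every internal node $v$ has two children, $v^+$ and $v^-$. Attach an input coordinate $x_v$ to each internal node and a pool to each leaf. For an ancestor $v$ of a leaf $\ell$, put $s_{\ell v}=\pm1$ according as $\ell$ lies in the subtree of $v^\pm$. Given weights $\omega_v>0$ and $p<\infty$, define
$$R_p(x)_\ell=\Big(\sum_{v\text{ ancestor of }\ell}(\omega_vs_{\ell v}x_v)_+^p\Big)^{1/p}.\tag{3}$$
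The signs are those of the Haar basis, and the size of a pool is the depth of its leaf.

**Proposition 2.5.** *There is an operator $R_1$ of the form (3), possibly with some coordinates set to zero, that has $K$ pools of size at most $\lceil\log_2q\rceil$ and satisfies*
$$\kappa(R_1)\le5\sqrt{K/(K-N)}.$$
*It can be inverted on its range in $O(K)$ operations.*

#### 2.2.3 $\ell_2$ pooling and other exponents

For $1<p<\infty$ the operator (3) is injective, but in general it has $A=0$. Larger pools restore the optimal order.

**Proposition 2.6.** *For each $1<p<\infty$ there is a constant $C_p$ with the following property. For all $K>N$, some operator $R_p$ with $K$ finite pools has $\kappa(R_p)\le C_p\sqrt{K/(K-N)}$.*

### 2.3 The size of the pools

The pools in Proposition 2.5 cannot be made smaller, even if we ask only for injectivity. The constraint has the form of the inequality of Kraft (1949) for prefix codes.

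**Proposition 2.7.** *Let $1\le p\le\infty$, and let $K$ be arbitrary.*

1. *Suppose $R_p$ is injective, with any thresholds, and let $r_k$ be the dimension spanned by the filters of pool $k$. Then*
$$\sum_{k=1}^K2^{-r_k}\le K-N .$$
2. *Suppose the positive integers $L_k$ satisfy $\sum_k2^{-L_k}\le K-N$. Then there is an injective $R_p$ with zero thresholds whose pool $k$ has size $L_k$ if $p<\infty$, and size $L_k+1$ if $p=\infty$.*

**Corollary 2.8.** *For $p<\infty$, the least number of pools of size $L$ in an injective $R_p$ is $N+\lceil N/(2^L-1)\rceil$. For given $K>N$, the least pool size is $\lceil\log_2q\rceil$ if $p<\infty$. For $p=\infty$ it is that number or one more.*

The case $L=1$ is the bound $2N$ for ReLU layers. Max pooling needs a separate construction, because in a maximum a large coordinate hides the small ones below it.

Dependencies between pools are essential to the exponential gain. If every $N$ filters are linearly independent, inequality (6) in the proof gives $K\ge N+\lfloor N/L\rfloor$.

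## 3 Examples

The table evaluates the results for $N=120$. The lower bound in the fifth row is Proposition 2.1 with $Q=11$ and $m=2$.

| Pools $K$ | $\kappa^*(120,K)^2$ | Least pool size, $p<\infty$ |
|---|---|---|
| 240 or more | 2 | 1 |
| 180 to 239 | 3 | 2 |
| 160 to 179 | 4 | 2 |
| 150 to 159 | 5 | 3 |
| 145 to 149 | between 5.5 and 6 | 3 |
| 144 | 6 | 3 |
| 140 to 143 | 7 | 3 |
| 121 | 121 | 7 |

A small instance of (3) has $N=3$, $K=4$ and $p=1$. With $t_-=(-t)_+$, it is
$$y=(a_++b_+,\ \ a_++b_-,\ \ a_-+c_+,\ \ a_-+c_-).$$
Its inverse is given by
$$b=y_1-y_2,\qquad c=y_3-y_4,\qquad a=\min(y_1,y_2)-\min(y_3,y_4).$$
A ReLU layer on $\mathbb R^3$ would need six outputs.

## 4 Conclusion

Rectified pooling can be inverted with any number $K>N$ of pools, and the price in stability is governed by $K/(K-N)$. Max pooling attains the optimum in every case where we have determined it. Average pooling comes within a constant factor using the smallest possible pools.

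Several points remain open. If $q$ is not a prime power and $K-N$ does not divide $N$, we locate $(\kappa^*)^2$ only in an interval of length less than one. The topological Tverberg theorem fails for such $q$ in high dimensions (Mabillard and Wagner, 2015; Frick, 2015), so the restriction may be real. We also do not know when max pooling needs its extra unit, or how large the pools must be in Proposition 2.6.

The bounds concern the whole input space and the Euclidean metric on the raw outputs. With zero thresholds they hold on every ball around the origin, by homogeneity. They do not apply to bounded data with free thresholds, where a layer can be made affine, or after a normalization that produces signed outputs.

## References

Bárány, I., Shlosman, S. B., and Szűcs, A. On a topological generalization of a theorem of Tverberg. *J. London Math. Soc.* 23, 1981.

Bruna, J., Szlam, A., and LeCun, Y. Signal recovery from pooling representations. *ICML*, 2014. arXiv:1311.4025.

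Cohen, F. and Lusk, E. L. Configuration-like spaces and the Borsuk–Ulam theorem. *Proc. Amer. Math. Soc.* 56, 1976.

Develin, M. and Sturmfels, B. Tropical convexity. *Doc. Math.* 9, 2004.

Frick, F. Counterexamples to the topological Tverberg conjecture. arXiv:1502.00947, 2015.

Huang, M. and Xu, Z. Phase retrieval from the norms of affine transformations. arXiv:1805.07899, 2018.

Karasev, R. N. and Volovikov, A. Yu. Knaster's problem for almost $(Z_p)^k$-orbits. *Topology Appl.* 157, 2010.

Kraft, L. G. *A device for quantizing, grouping, and coding amplitude-modulated pulses.* Master's thesis, MIT, 1949.

Mabillard, I. and Wagner, U. Eliminating higher-multiplicity intersections, I. arXiv:1508.02349, 2015.

Matoušek, J. *Using the Borsuk–Ulam Theorem.* Springer, 2003.

Özaydin, M. Equivariant maps for the symmetric group. Preprint, 1987.

Puthawala, M., Kothari, K., Lassas, M., Dokmanić, I., and de Hoop, M. Globally injective ReLU networks. *JMLR* 23, 2022.

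Tverberg, H. A generalization of Radon's theorem. *J. London Math. Soc.* 41, 1966.

Volovikov, A. Yu. On a topological generalization of the Tverberg theorem. *Math. Notes* 59, 1996.

Wang, Y. and Xu, Z. Generalized phase retrieval: measurement number, matrix recovery and beyond. *Appl. Comput. Harmon. Anal.* 47, 2019.

Xia, Y. and Zhou, H. The optimal condition number for ReLU function. arXiv:2504.12194, 2025.

Xie, X. The injectivity threshold of a Gaussian ReLU layer. arXiv:2610.07492, 2026.

## A Proofs of results in Section 2

Throughout, $\Delta$ denotes the difference between the values of a quantity at two inputs.

### A.1 Proof of Proposition 2.2

We use the following theorem (Özaydin, 1987; Volovikov, 1996).

> Let $G$ be an elementary abelian group of prime power order. Let $V$ be an $n$-dimensional real representation of $G$ with no nonzero fixed vector, and let $X$ be an $(n-1)$-connected finite simplicial $G$-complex. Then every continuous equivariant map $X\to V$ has a zero.

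Take $G$ of order $Q$, index the points by $j\in G$, and let $G$ act by translating indices. We need three spaces:

- $W\subset\mathbb R^G$, the vectors with sum zero. It has no nonzero fixed vector. Let $\Pi:\mathbb R^G\to W$ subtract the mean.
- $Z$, the tuples $\mathbf x=(x_j)_{j\in G}$ in $\mathbb R^N$ with sum zero, normed by $|\mathbf x|^2=\sum_j\|x_j\|^2$. Its dimension is $(Q-1)N$.
- $Y\subset\mathbb R^G$, the nonnegative vectors with at most $m$ nonzero entries.

Set
$$X=\Big\{(\mathbf x,u_1,\dots,u_K)\in Z\times Y^K:\ |\mathbf x|+\sum_{k,j}u_{kj}=1\Big\}.$$
This is the join of the unit sphere of $Z$ with $K$ copies of the $(m-1)$-skeleton of a simplex, and it has an equivariant triangulation.

The sphere is $((Q-1)N-2)$-connected and the skeleton is $(m-2)$-connected. The join of an $a$-connected and a $b$-connected complex is $(a+b+2)$-connected (Matoušek, 2003, §4.4). Hence $X$ is $((Q-1)N+mK-2)$-connected. By (1), this number is at least $(Q-1)K-1=\dim W^K-1$.

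Define $a_k:Z\to\mathbb R^G$ by $a_k(0)=0$ and
$$a_k(\mathbf x)_j=|\mathbf x|\,\Phi_k\big(Rx_j/|\mathbf x|\big).$$
This is continuous because $\Phi$ is bounded on the ball of radius $R$. The map
$$X\to W^K,\qquad(\mathbf x,u)\mapsto\big(\Pi(a_k(\mathbf x)+u_k)\big)_{k\le K}$$
is continuous and equivariant, so it has a zero. At that zero, every $a_k(\mathbf x)+u_k$ is a constant vector.

If $\mathbf x=0$, then each $u_k$ is constant. It also has a zero entry, since $m<Q$. Thus $u=0$, which is impossible in $X$.

So $\mathbf x\ne0$. Since $u_k\ge0$, the vector $a_k(\mathbf x)$ takes its maximum wherever $u_k$ vanishes, and there are at least $Q-m$ such indices. The points $Rx_j/|\mathbf x|$ have the required properties. $\square$

### A.2 Proof of Proposition 2.1

We may assume $A>0$ and $B<\infty$, so that $\Phi$ is continuous. Take the points given by Proposition 2.2.

Fix $k$, and put $b_j=\Phi_k(x_j)\ge0$ and $b=\max_jb_j$. Then $\sum_jb_j\ge(Q-m)b$ and $b\sum_jb_j\ge\sum_jb_j^2$. Hence $(\sum_jb_j)^2\ge(Q-m)\sum_jb_j^2$, and
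$$\frac1{2Q}\sum_{i,j}(b_i-b_j)^2=\sum_jb_j^2-\frac1Q\Big(\sum_jb_j\Big)^2\le\frac mQ\sum_jb_j^2 .$$
Summing over $k$ and using $\sum_jx_j=0$, we obtain
$$\begin{aligned}A^2R^2=\frac{A^2}{2Q}\sum_{i,j}\|x_i-x_j\|^2&\le\frac1{2Q}\sum_{i,j}\|\Phi(x_i)-\Phi(x_j)\|^2\\&\le\frac mQ\sum_j\|\Phi(x_j)\|^2\le\frac mQ\big(BR+\sqrt Q\,\|\Phi(0)\|\big)^2 .\end{aligned}$$
Letting $R\to\infty$ gives $\kappa^2\ge Q/m$.

If $K\le N$, condition (1) holds with $m=1$ and every $Q$, so $\kappa=\infty$. Suppose $K>N$. For part 1, take $m=\lceil Qe/K\rceil$. Then $mK\ge Qe>(Q-1)e$, and $m<Q$ for large $Q$. Moreover $Q/m\to K/e$ as $Q\to\infty$. For part 2, take $Q=q$ and $m=1$, noting that $K>(q-1)e$. $\square$

### A.3 Proof of Proposition 2.3 and Corollary 2.4

It suffices to treat one group, of size $n\le q$. On that group $R_\infty(z)=(\max z)\mathbf 1-z$ with $z\perp\mathbf 1$. Therefore
$$\|\Delta R_\infty\|^2=\|\Delta z\|^2+n(\Delta\max z)^2 .$$
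Let $\delta_j$ be the standard basis vectors. Since $\Delta z_j=\langle\Delta z,\delta_j-\mathbf 1/n\rangle$,
$$(\Delta\max z)^2\le\max_j(\Delta z_j)^2\le(1-1/n)\|\Delta z\|^2 .$$
Thus $\|\Delta z\|^2\le\|\Delta R_\infty\|^2\le n\|\Delta z\|^2$, which proves the proposition.

The first part of the corollary now follows from Proposition 2.1. For an integer $s$, the two bounds show that $\kappa\le\sqrt s$ is possible exactly when $K>N$ and $K/e\le s$. This is equivalent to $e\ge N/(s-1)$. $\square$

### A.4 Proof of Proposition 2.5

**The forest.** We use Kraft's construction. Suppose $\sum_k2^{-L_k}\le e$. Place intervals of lengths $2^{-L_k}$ end to end in $[0,e)$, longest first. They are disjoint dyadic intervals. Together with their dyadic ancestors of length at most one, they form at most $e$ trees.

Contract every node that has a single child. The resulting forest has $K$ leaves, leaf $k$ has depth at most $L_k$, and there are at least $K-e=N$ internal nodes. Surplus input coordinates can be set to zero, which preserves injectivity and does not increase $\kappa$.

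**Inversion.** Let $y=R_p(x)$ be given by (3). For a node $v$, let $M_v$ be the minimum of $y_\ell^p$ over the leaves in its subtree. From any internal node we can descend to a child for which the term of that node in (3) is zero. So $M_v$ is exactly the contribution of the strict ancestors of $v$. Consequently
$$M_{v^+}-M_{v^-}=\operatorname{sign}(x_v)\,|\omega_vx_v|^p.\tag{4}$$
This proves injectivity for all $p<\infty$. All the $M_v$ are computed in one pass from the leaves to the roots.

**Stability.** Let $p=1$ and take every $L_k$ equal to $L=\lceil\log_2q\rceil=\lceil\log_2(K/e)\rceil$. Give the nodes at depth $j\in\{0,\dots,L-1\}$ the weight $\omega_j=2^{-(L-j)/4}$. Let $x^{(j)}$ be the vector of their coordinates, and put $\sigma=\sum_{i=1}^L2^{i/2}$.

The subtree of a child of a node at depth $j$ has at most $2^{L-j-1}$ leaves. Also $(\Delta t_+)^2+(\Delta t_-)^2\le(\Delta t)^2$. So depth $j$ contributes to $\Delta y$ a vector of norm at most $\omega_j2^{(L-j-1)/2}\|\Delta x^{(j)}\|$. By the Cauchy–Schwarz inequality,
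$$B^2\le\sum_j\omega_j^22^{L-j-1}=\sigma/2 .$$

Conversely, $|\Delta M_v|$ is at most the largest $|\Delta y_\ell|$ in the subtree of $v$. For $v$ at depth $j$, equation (4) then gives
$$\omega_j^2(\Delta x_v)^2\le2\sum_{\ell\text{ below }v}(\Delta y_\ell)^2 .$$
Subtrees at the same depth are disjoint, so $\|\Delta x\|^2\le2\sum_j\omega_j^{-2}\|\Delta y\|^2=2\sigma\|\Delta y\|^2$.

Finally, $2^L<2K/e$, and therefore
$$\kappa\le\sigma<(2+\sqrt2)\,2^{L/2}<5\sqrt{K/e}.\qquad\square$$

### A.5 Proof of Proposition 2.6

We group the outputs as in Section 2.2.1. It then suffices to map $\mathbb R^n$ to $n+1$ pools, for $1\le n<q$, with $A$ bounded below and $B=O(\sqrt n)$, with constants depending only on $p$.

Let $g$ be a standard Gaussian variable. Put $a=(\mathbb E|g|^p)^{1/p}$ and
$$f(\rho,t)=\big(\mathbb E(\rho g+t)_+^p\big)^{1/p},\qquad\rho\ge0 .$$
By Minkowski's inequality, $f$ is $a$-Lipschitz in $\rho$ and $1$-Lipschitz in $t$. Also $f(\rho,0)=2^{-1/p}a\rho$. For $\rho>0$, the derivative $\partial_tf$ is continuous, positive and homogeneous of degree zero. It is therefore at least some $c=c(p)>0$ on $|t|\le\rho$.

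Define
$$\Phi_0(x)=\sqrt n\,f(\|x\|,0),\qquad\Phi_k(x)=f(\|x\|,x_k)\quad(1\le k\le n).$$
Then $B\le1+2a\sqrt n$. If $\rho=\|x\|\ge\|x'\|$, then
$$c|\Delta x_k|\le|f(\rho,x_k)-f(\rho,x_k')|\le|\Delta\Phi_k|+a|\Delta\rho| .$$
Since $a\sqrt n\,|\Delta\rho|\le2|\Delta\Phi_0|$, it follows that $A\ge c/3$.

It remains to make the pools finite. For a standard Gaussian vector $\xi$ and $k\ge1$, we have $\Phi_k(x)^p=\mathbb E\langle\xi+\delta_k,x\rangle_+^p$. Likewise $\Phi_0(x)^p=\mathbb E\langle\sqrt n\,\xi,x\rangle_+^p$. Replacing the expectations by means over $L$ independent samples gives an operator $R_p$ with pools of size $L$.

Because $p>1$, the integrands and their gradients are continuous in $x$. On the unit sphere they are dominated by an integrable function of $\xi$. By the uniform law of large numbers, the means and their gradients converge uniformly on the sphere, almost surely. The limits $\Phi_k^p$ are positive there, so the same holds for the $p$-th roots.

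The gradients of the roots are homogeneous of degree zero. Hence the Lipschitz constant of $R_p-\Phi$ on $\mathbb R^n$ tends to zero. For large $L$ we obtain $A\ge c/4$ and $B\le2+2a\sqrt n$. $\square$

### A.6 Proof of Proposition 2.7

#### A.6.1 Necessity

Write $h=R_p$. Each $h_k$ attains its minimum on every linear subspace. Indeed, $\|w_+\|_p=\min_{u\ge0}\|w+u\|_p$, and as $w$ ranges over an affine subspace, the vectors $w+u$ form a closed polyhedron.

Let $U_k$ be the span of the filters of pool $k$. For $I\subseteq\{1,\dots,K\}$ and $k\in I$, put
$$U_I=\sum_{i\in I}U_i,\qquad\operatorname{rk}I=\dim U_I,\qquad d_k(I)=\operatorname{rk}I-\operatorname{rk}(I\setminus k).\tag{5}$$
We first show that, with $e=K-N$,
$$|I|+\sum_{k\in I}d_k(I)-\operatorname{rk}I\ \le\ e\qquad\text{for every }I.\tag{6}$$

Let $V_0=U_I^\perp$, and for $k\in I$ let $V_k=U_I\cap U_{I\setminus k}^\perp$, which has dimension $d_k(I)$. For $k\in I$, the orthogonal projection onto $U_k$ is injective on $V_k$ and vanishes on every other $V_i$. So the sum $V=V_0+\sum_{k\in I}V_k$ is direct, and $h_k(v)=h_k(v_k)$ for $v=v_0+\sum_iv_i\in V$.

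Let $o_k$ minimize $h_k$ on $V_k$. For $v\in V$ with $\|v\|\le1$ and $t\in[-1,1]^I$, define
$$c=\sum_{k\in I}(o_k+t_kv_k),\qquad\Psi(v,t)=h(c+v)-h(c-v)+(1-\|v\|)\,t,$$
where $t$ is extended by zeros to $\mathbb R^K$. The map $\Psi$ is odd in $(v,t)$, and it has no zero on the boundary of its domain:

- If $\|v\|=1$, this follows from the injectivity of $h$.
- If $\|v\|<1$ and $t_k=1$, then $h_k(c-v)=h_k(o_k)\le h_k(c+v)$, so $\Psi_k>0$. The case $t_k=-1$ follows by oddness.

The Borsuk–Ulam theorem gives $\dim V+|I|\le K$, which is (6).

We now deduce the Kraft inequality. For integers $s$, let $\gamma(s)=s$ if $s\le0$ and $\gamma(s)=2^s-1$ if $s\ge0$. For $j\ge0$ set
$$\mu_j=\max_I\Big(\operatorname{rk}I+\sum_{k\in I}\gamma(j-r_k)\Big).$$
Since $\operatorname{rk}I\le\sum_{k\in I}r_k$, we have $\mu_0=0$.

For $j\ge1$, choose a maximizer $I$ that is minimal under inclusion, and put $s_k=j-r_k$. Minimality and integrality give $d_k(I)+\gamma(s_k)\ge1$ for every $k\in I$. We claim that
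$$\gamma(s_k)\le2\gamma(s_k-1)+1+d_k(I).$$
For $s_k\ge1$ this holds because $\gamma(s_k)=2\gamma(s_k-1)+1$. For $s_k\le0$ it is the inequality $d_k(I)\ge1-s_k$ just obtained.

Summing over $k\in I$ and using (6),
$$\mu_j\le2\operatorname{rk}I+2\sum_{k\in I}\gamma(s_k-1)+e\le2\mu_{j-1}+e .$$
Hence $\mu_j\le(2^j-1)e$.

Now take $j\ge\max_kr_k$ and $I=\{1,\dots,K\}$, which has rank $N$ by injectivity. We get
$$N-K+2^j\sum_k2^{-r_k}\le(2^j-1)e,$$
that is, $\sum_k2^{-r_k}\le e$. $\square$

#### A.6.2 Sufficiency

For $p<\infty$, use the forest of Section A.4 and equation (4).

For $p=\infty$, use the same forest. For a leaf $\ell$, let $z^\ell$ list the numbers $s_{\ell v}x_v$ from the root downwards. For a list $z=(z_1,\dots,z_r)$, let $S(z)$ be its sum, and define
$$D(\emptyset)=0,\qquad D(z)=\max\big(-z_1,\ z_1+D(z_2,\dots,z_r)\big).$$
Then $D$ is a maximum of $r+1$ linear forms. By induction, $D(z)\ge|z_1|$ and $D(z)\ge\frac12D(z_2,\dots,z_r)$. It follows that $|S|\le(2^r-1)D$.

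With $\varepsilon=2^{-\max_kL_k}$, the functions
$$h_\ell(x)=\varepsilon S(z^\ell)+D(z^\ell)$$
are therefore nonnegative. So they are rectified max pools of the required sizes. It remains to prove injectivity, one tree at a time.

For a tree and $t\in\mathbb R$, put $F(x,t)_\ell=\varepsilon S(z^\ell)+\max(t,D(z^\ell))$. This equals $h_\ell(x)$ when $t\le0$.

*Claim. For every $y$ and $t$, the equation $F(x,t)=y+E\mathbf 1$ has exactly one solution $(x,E)$. For fixed $y$, the function $E(t)$ is nondecreasing and 1-Lipschitz.*

Uniqueness at $t=0$ gives the injectivity of $h$. Nothing depends on $t$ when $t\le0$, so we only need to prove the claim for $t\ge0$. For a single leaf, $E=t_+-y$.

Otherwise let $\xi$ be the root coordinate. By induction, the claim for the two subtrees, applied to the restrictions of $y$, gives functions $E_\pm$. We have
$$\max(t,-\zeta,\zeta+D)=\zeta+\max\big(\max(t,-\zeta)-\zeta,\ D\big).$$
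So the equation has a solution with given $\xi$ and $E$ exactly when
$$E=\psi_+(\xi,t)=\psi_-(-\xi,t),\qquad\text{where }\psi_\pm(\zeta,t)=(1+\varepsilon)\zeta+E_\pm\big(\max(t,-\zeta)-\zeta\big),$$
and that solution is then unique.

As functions of $\zeta$, the $\psi_\pm$ are Lipschitz, with

- slope $1+\varepsilon$ on $\zeta\ge t$, because $E_\pm$ is constant on $(-\infty,0]$;
- slope at least $\varepsilon$ on $|\zeta|\le t$;
- slope at least $\varepsilon-1$ on $\zeta\le-t$.

Thus $\psi_+(\xi,t)-\psi_-(-\xi,t)$ has slope at least $2\varepsilon$ in $\xi$. It has exactly one zero $\xi(t)$, which proves existence and uniqueness.

For $|\zeta|\ge t$ we have $\psi_\pm(\zeta,t)=\psi_\pm(\zeta,0)$. Put $t_0=|\xi(0)|$. On $[0,t_0]$, both $\xi(t)$ and $E(t)$ are therefore constant. For $t\ge t_0$ we have $|\xi(t)|\le t$, since otherwise $\xi(t)$ would be a second zero at $t=0$. So on $[t_0,\infty)$,
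$$E(t)=\chi_+(\xi(t),t)=\chi_-(-\xi(t),t),\qquad\text{where }\chi_\pm(\zeta,t)=(1+\varepsilon)\zeta+E_\pm(t-\zeta).$$
Each $\chi_\pm$ is increasing in $\zeta$, and nondecreasing and 1-Lipschitz in $t$.

Let $t_0\le t<t'$. If $\xi(t')\ge\xi(t)$, the expression with $\chi_+$ gives $E(t')\ge E(t)$, and the expression with $\chi_-$ gives $E(t')\le E(t)+t'-t$. If $\xi(t')<\xi(t)$, the two expressions exchange roles. This proves the claim. $\square$

Corollary 2.8 follows by taking equal pool sizes, since $K2^{-L}\le e$ is equivalent both to $e\ge N/(2^L-1)$ and to $2^L\ge q$.
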